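# Densities versus Balls: Self-Matched Codebooks and the Flatness of Measures

Claude

*Autonomous unpublished manuscript*

**Abstract —** Let $Q$ be a probability measure on $\mathbb R^d$ with finite second moment. Consider a stationary ergodic source with finite second moment and finite relative entropy rate $H$ with respect to the product measures $Q^n$. Compare the probabilities that the source and $Q^n$ assign to the squared-error distortion ball of radius $D$ around the first $n$ source symbols. If $D\downarrow0$ first and $n\to\infty$ second, the normalized logarithm of their ratio tends to $H$. Dembo and Kontoyiannis proved this, and suggested that the order of the limits should not matter. We determine the measures $Q$ for which it does not. The limits commute for all such sources if and only if a certain gap vanishes as $D\downarrow 0$: the excess rate incurred when the i.i.d. source $Q$ is encoded with a random codebook drawn from $Q$ itself, rather than from the best distribution on its support.

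We then describe this gap geometrically. We show that: (i) it vanishes for every rectifiable $Q$; (ii) it vanishes on average over logarithmic scales if and only if $Q$ is flat at almost all scales; (iii) for a self-similar $Q$ not carried by a hyperplane, with arbitrary overlaps, it vanishes if $Q$ has dimension $d$ and stays bounded away from zero otherwise. In particular, the limits fail to commute for some exponentially mixing sources when $Q$ is the Cantor measure.

**Index Terms —** Rate-distortion theory, generalized AEP, mismatched codebooks, tangent measures, self-similar measures.

## 1 Introduction

### 1.1 Densities and Balls

A density is a limit of ratios of masses of small balls. This paper asks whether that principle survives when the dimension grows before the balls shrink.

Let $\boldsymbol X=\{X_n\}$ be a stationary ergodic process in $\mathbb R^d$ with law $\mathbb P$ and marginals $P_n$. Let $\mathbb Q$ be the law of an i.i.d. process with marginal $Q$. When the relative entropy rate $H(\mathbb P\|\mathbb Q)$ is finite, the asymptotic equipartition property (AEP) of Barron [2] and Orey [16] gives

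$$\frac1n\log\frac{dP_n}{dQ^n}(X_1^n)\to H(\mathbb P\|\mathbb Q)\qquad\text{w.p.1.}\tag{1}$$

In lossy compression, densities are replaced by probabilities of the distortion balls
$$B(x_1^n,D)=\Big\{y_1^n:\ \frac1n\sum_{i=1}^n|x_i-y_i|^2\le D\Big\},$$
and the counterpart of the left side of (1) is

$$r_n(D)=\frac1n\log\frac{P_n(B(X_1^n,D))}{Q^n(B(X_1^n,D))}.$$

Dembo and Kontoyiannis [4, Section 2.5] give a heuristic calculation suggesting that $r_n(D)\approx H(\mathbb P\|\mathbb Q)$ whenever $n$ is large and $D$ is small. They prove this for finite alphabets. In $\mathbb R^d$ they prove that $\lim_n\lim_D r_n(D)=H(\mathbb P\|\mathbb Q)$ for every $Q$. The opposite order is the one relevant to coding at a fixed distortion, and there their result covers only i.i.d. sources, under integrability conditions.

One might expect that all that is missing is a better argument or a mixing condition on the source. In fact there is an obstruction, and it lies in the reference measure. We therefore ask:

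> *For which $Q$ do balls recover the relative entropy rate of every source?*

### 1.2 Self-Matched Codebooks

Suppose an i.i.d. source with distribution $Q$ is encoded using a random codebook also drawn from $Q$. This is the idealized form of lossy Lempel-Ziv schemes whose database has the same law as the source [19][21]. The rate achieved, $R_1(Q,Q,D)$, typically exceeds the rate-distortion function $R(D)$. We call the difference
$$\Delta(D)=R_1(Q,Q,D)-R(D)$$
the *self-matching gap*.

To see why this gap matters, take a source that nearly always behaves like $\mathbb Q$, but occasionally emits a long run of symbols from the optimal reproduction distribution. These runs have almost no effect on the density at a typical string. But they make $P_n$ an almost optimal codebook distribution, so $P_n(B(X_1^n,D))\approx e^{-nR(D)}$, whereas $Q^n(B(X_1^n,D))\approx e^{-nR_1(Q,Q,D)}$. Hence $r_n(D)\approx\Delta(D)$, even though $H(\mathbb P\|\mathbb Q)\approx0$. We will see that a single source can do this at all distortion levels at once.

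### 1.3 Main Results and Outline

In Section 2 we state that this is the only obstruction. With the support of $Q$ as reproduction alphabet, and under second moment assumptions, the limits commute for every source of finite relative entropy rate exactly when $\Delta(D)\to0$. Section 3 gives two-sided estimates relating the gap to a local property of $Q$, and constructs the source just described.

Section 4 concerns the geometry of the condition $\Delta(D)\to0$. It holds for rectifiable measures. Its average over logarithmic scales holds exactly when typical magnifications of $Q$ look like Lebesgue measure on a subspace. For self-similar measures spanning $\mathbb R^d$, it is equivalent to full dimension. The longer proofs are in the appendices.

## 2 Interchanging the Limits

### 2.1 Notation and Definitions

Throughout, $Q$ is a Borel probability measure on $\mathbb R^d$ with finite second moment. The reproduction alphabet $A$ is a closed set containing $\operatorname{supp}Q$. Logarithms are natural, and $U(x,r)$ is the closed Euclidean ball. The letter $C$ denotes constants depending only on $d$, which may change from line to line.

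A process $\boldsymbol X$ is *admissible* if it is stationary and ergodic, $E|X_1|^2<\infty$, and
$$H(\mathbb P\|\mathbb Q)=\lim_n\tfrac1nH(P_n\|Q^n)<\infty.$$
We then write $P=P_1$, $f_n=dP_n/dP^n$ and $I=\lim_n\frac1nH(P_n\|P^n)$. By the chain rule $H(\mathbb P\|\mathbb Q)=H(P\|Q)+I$, and by (1), $\frac1n\log f_n(X_1^n)\to I$ w.p.1.

For $s\ge0$ and a measure $\mu$ on any Euclidean space, put
$$k_s(x,y)=e^{-s|x-y|^2},\qquad Z_s\mu(x)=\int k_s(x,y)\,\mu(dy).$$
The rate-function $R_1(P,\mu,D)$ is the infimum of $H(W\|P\times\mu)$ over joint laws $W$ with first marginal $P$ and $E_W|X-Y|^2\le D$. We use two facts from [4, Theorem 1, Proposition 2], in the form given in [8]. First,

$$R_1(P,\mu,D)=\sup_{s\ge0}\Big[-\int\log Z_s\mu\,dP-sD\Big].\tag{2}$$

Second, if $P\ll\mu$ and both have finite second moments, then (2) is finite and continuous on $D>0$, and the *generalized AEP* holds for every stationary ergodic process with marginal $P$:

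$$-\frac1n\log\mu^n(B(X_1^n,D))\to R_1(P,\mu,D)\qquad\text{w.p.1.}\tag{3}$$

By monotonicity and continuity, (3) holds for all $D>0$ outside a single null set. Since $P_n(B(X_1^n,D))$ is also monotone in $D$, bounds on $\limsup_nr_n(D)$ or $\liminf_nr_n(D)$ that are continuous in $D$ need only be proved for rational $D$.

The rate-distortion function of the i.i.d. source $Q$ is $R(D)=\inf_\mu R_1(Q,\mu,D)$, the infimum being over probability measures on $A$. The gap $\Delta(D)\geq 0$ is defined as in Section 1.2.

Finally, for a probability measure $\mu$ on $A$, a point $x\in A$ and $K>0$, let
$$\omega_{s,K}(x)=\max\Big\{\log\frac{Z_s\mu(y)}{Z_s\mu(x)}:\ y\in A,\ |y-x|\le K/\sqrt s\Big\}\ \ge0.$$
We call $\mu$ *level* if, for every $K$, $\omega_{s,K}\to0$ in $\mu$-probability as $s\to\infty$. In words, a typical point is almost as popular a match as any nearby letter of the alphabet.

### 2.2 The Criterion

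**Theorem 1. When the Limits Commute:** *Let $A=\operatorname{supp}Q$. The following are equivalent.*

1. *For every admissible $\boldsymbol X$,*
$$\lim_{D\downarrow0}\ \limsup_{n\to\infty}\ |r_n(D)-H(\mathbb P\|\mathbb Q)|=0\qquad\text{w.p.1.}$$
2. *For every admissible $\boldsymbol X$ and every deterministic sequence of positive numbers $D_n\to0$, we have $r_n(D_n)\to H(\mathbb P\|\mathbb Q)$ w.p.1.*
3. *$\Delta(D)\to0$ as $D\downarrow0$.*
4. *$Q$ is level.*

*If $\boldsymbol X$ is admissible and i.i.d., the limits in 1 and 2 hold whether or not $Q$ is level.*

When the gap does not vanish, it measures exactly how far balls can overestimate the relative entropy rate of a source with marginal $Q$.

**Theorem 2. The Gap as a Worst-Case Error:** *Let $A=\operatorname{supp}Q$.*

*(a) If $\boldsymbol X$ is admissible and $P=Q$, then w.p.1, for all $D>0$,*
$$\limsup_nr_n(D)\le H(\mathbb P\|\mathbb Q)+\Delta(D).$$

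*(b) For each $\epsilon>0$ there is an admissible, exponentially $\phi$-mixing process with $P=Q$ and $H(\mathbb P\|\mathbb Q)\le\epsilon$ such that w.p.1, for all $D>0$,*
$$\liminf_nr_n(D)\ge\Delta(D)-\epsilon.$$

*Remark 1:* The last sentence of Theorem 1 removes the conditions on ball probabilities from [4, Theorem 8(b)] when $H(P\|Q)<\infty$. It also explains why the obstruction cannot be seen with memoryless sources.

*Remark 2:* In statement 2 the null set may depend on the sequence $\{D_n\}$. For finite alphabets, [4, Theorem 7] gives one null set for all sequences. We do not claim this here.

## 3 The Gap at a Fixed Scale

### 3.1 A Covering Bound

We make no doubling or density assumptions on $Q$. The following bound takes their place. Let $\psi(u)=(1+|u|)^{-d-1}$.

**Lemma 3:** *For all probability measures $\mu,\mu'$ on $\mathbb R^d$, all $s>0$ and all $y\in\mathbb R^d$,*

$$\int\frac{\psi(\sqrt s\,(x-y))}{Z_s\mu(x)}\,\mu(dx)\le C,\qquad\int\frac{k_{s/2}(x,y)}{Z_s\mu(x)}\,\mu(dx)\le C,\qquad\int\frac{Z_{s/2}\mu'}{Z_s\mu}\,d\mu\le C.\tag{4}$$

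*Proof:* On a cube $\Gamma$ of side $s^{-1/2}$ we have $Z_s\mu\ge e^{-d}\mu(\Gamma)$. Hence

$$\int_\Gamma\frac{d\mu}{Z_s\mu}\le e^d.\tag{5}$$

Summing over a grid of such cubes gives the first bound. The second follows from $e^{-|u|^2/2}\le C\psi(u)$, and the third by integrating the second against $\mu'(dy)$. ∎

Write $m_s=Z_{s/2}\mu/Z_s\mu$ for the measure $\mu$ under discussion. From (4), and from $|y-z|^2\ge\frac12|x-z|^2-|x-y|^2$, we get

$$\int m_s\,d\mu\le C,\qquad k_s(y,z)\le e^{s|x-y|^2}k_{s/2}(x,z),\qquad\omega_{s,K}\le K^2+\log m_s.\tag{6}$$

In particular the functions $\omega_{s,K}$, $s>0$, are uniformly integrable. So $\mu$ is level if and only if $\int\omega_{s,K}\,d\mu\to0$ for every $K$.

Next, for a suitable $C$, the function

$$\alpha(x)=\frac{e^{-\omega_{s,K}(x)}}{(1+Ce^{-K^2/2})\,Z_s\mu(x)}\tag{7}$$

satisfies

$$\int k_s(x,y)\,\alpha(x)\,\mu(dx)\le1\qquad\text{for all }y\in A.\tag{8}$$

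Indeed, when $|x-y|\le K/\sqrt s$ we have $e^{-\omega_{s,K}(x)}/Z_s\mu(x)\le1/Z_s\mu(y)$. These points therefore contribute at most $1$ to $\int k_se^{-\omega_{s,K}}(Z_s\mu)^{-1}d\mu$. By (4), the other points contribute at most $Ce^{-K^2/2}$.

### 3.2 Two-Sided Estimates

It is easier to fix the slope $s$ than the distortion $D$. Define
$$F(s)=-\int\log Z_sQ\,dQ,\qquad\Phi(s)=\inf_\mu\Big[-\int\log Z_s\mu\,dQ\Big],\qquad\delta(s)=F(s)-\Phi(s),$$
where the infimum is over probability measures on $A$. Both $F$ and $\Phi$ are finite, continuous, concave and nondecreasing on $[0,\infty)$. By (2) and the usual parametric form of $R(D)$ [3],

$$R_1(Q,Q,D)=\sup_{s\ge0}[F(s)-sD],\qquad R(D)=\sup_{s\ge0}[\Phi(s)-sD].\tag{9}$$

Jensen's inequality and (4) give $0\le\delta(s)\le C$.

The infimum defining $\Phi(s)$ is attained by some $\mu^*$. To see this, take a vague limit of a minimizing sequence, apply Fatou's lemma, and normalize. Differentiating in the direction of a point mass at $y$, by monotone convergence, gives the Kuhn-Tucker condition

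$$\int\frac{k_s(x,y)}{Z_s\mu^*(x)}\,Q(dx)\le1\qquad\text{for all }y\in A.\tag{10}$$

Let $(X,Y)$ have the joint law of a source letter and its match at slope $s$, and let $\xi=\xi(X,Y)$, where
$$W(dx,dy)=\frac{k_s(x,y)}{Z_sQ(x)}\,Q(dx)Q(dy),\qquad\xi(x,y)=\log\frac{Z_sQ(y)}{Z_sQ(x)}.$$

**Proposition 4. The Gap and Local Maxima:** *For all $s,K>0$, with $\omega_{s,K}$ computed for $\mu=Q$ and with $C_K$ depending only on $d$ and $K$:*

*(a) $\delta(s)\le E\,\omega_{s,K}(X)+Ce^{-K^2/2}$;*

*(b) $E[\xi^2\wedge1]\le C\delta(s)^{1/3}$;*

*(c) $E\,\omega_{s,K}(X)\le C_K\delta(s)^{1/6}$.*

*Discussion of Proof:* If the gap is small, $Y$ has nearly the same law as $X$. On the other hand, matching tends to move toward larger values of $Z_sQ$. Within a box of side $L/\sqrt s$, the function $\log Z_sQ$ typically varies by only $O(\log L)$, while only a fraction $O(1/L)$ of the matches leave the box. So this upward drift must be small.

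*Proof:* Rescale so that $s=1$, and write $Z=Z_1Q$, $k=k_1$.

(a) By (8) and Jensen's inequality, $\int\log(\alpha Z_1\mu^*)\,dQ\le0$. Hence $\delta\le-\int\log(\alpha Z)\,dQ$, and (a) follows from (7).

(b) Put $w=Z/Z_1\mu^*$. Integrating (10) against $Q$ gives $\int w\,dQ\le1$, while $\int\log w\,dQ=-\delta$. Therefore

$$\int\big((1-w)^+\big)^2dQ\le2\int(w-1-\log w)\,dQ\le2\delta.\tag{11}$$

The law of $Y$ has $Q$-density $q(y)=\int k(x,y)Z(x)^{-1}Q(dx)$, and $q\le C$ by (4). Using $1\le w+(1-w)^+$ and (10), for $y\in A$,
$$q(y)\le1+\int\frac{k(x,y)}{Z(x)}\,(1-w(x))^+\,Q(dx).$$
So $\int(q-1)^+dQ\le\sqrt{2\delta}$. Since $\int q\,dQ=1$, we get $\int|q-1|\,dQ\le2\sqrt{2\delta}$.

Let $L\ge2$. We have $Ee^{|X-Y|^2/2}=\int m_1dQ\le C$. Averaging over translates, we can therefore choose a grid of cubes of side $L$ such that $X$ and $Y$ lie in different cubes with probability at most $C/L$. Let $\Gamma(x)$ be the cube containing $x$, and put
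$$\varphi(x)=\log\frac{Z(x)}{Q(\Gamma(x))}.$$
By (5), $\int e^{-\varphi}dQ\le CL^d$. Also
$$\int e^\varphi dQ\le\sup_y\sum_\Gamma\sup_{x\in\Gamma}k(x,y)\le C.$$
With $M=(d+1)\log L$ it follows that $Q\{|\varphi|>M\}\le C/L$.

Let $\Sigma$ be the symmetric set of pairs $(x,y)$ that lie in the same cube and satisfy $|\varphi(x)|,|\varphi(y)|\le M$. Since $q\le C$, we have $W(\Sigma^c)\le C/L$. Let $\bar\varphi$ be $\varphi$ truncated at $\pm M$. On $\Sigma$ we have $\xi(x,y)=\bar\varphi(y)-\bar\varphi(x)$, so
$$\int_\Sigma\xi\,dW\le\int\bar\varphi\,(q-1)\,dQ+2M\,W(\Sigma^c)\le C\big(\sqrt\delta+1/L\big)\log L.$$
Exchanging $x$ and $y$ turns $\xi$ into $-\xi$ and $W$ into $e^{-\xi}W$. Consequently
$$\int_\Sigma\xi\,dW=\frac12\int_\Sigma\xi(1-e^{-\xi})\,dW\ge\frac14\int_\Sigma(\xi^2\wedge1)\,dW.$$
Thus $E[\xi^2\wedge1]\le C(\sqrt\delta+1/L)\log L$. For $0<\delta\le1/4$ take $L=\delta^{-1/2}$. For $\delta=0$ let $L\to\infty$. For $\delta>1/4$ the claim is trivial.

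(c) Put $a(x,z)=Z(x)/Z_1\mu^*(z)=e^{-\xi(x,z)}w(z)$. Then $(1-a)^+\le(|\xi|\wedge1)+(1-w(z))^+$. By (b), (11) and $q\le C$,
$$E\big[\big((1-a(X,Y))^+\big)^2\big]\le C\delta^{1/3}.$$
If $y\in A$ and $|y-x|\le K$, then $k(z,y)\le e^{2K|z-x|}k(z,x)$. Using $1\le a+(1-a)^+$ and (10),
$$\frac{Z(y)}{Z(x)}=\int\frac{k(z,y)}{Z(x)}\,Q(dz)\le1+\int(1-a(x,z))^+\,e^{2K|z-x|}\,\frac{k(x,z)}{Z(x)}\,Q(dz).$$
Maximize over $y$, integrate over $x$, and apply the Cauchy-Schwarz inequality with $Ee^{4K|X-Y|}\le C_K$. ∎

**Lemma 5. Slope vs. Distortion:** *The function $\Delta$ is bounded, and:*

*(a) $\Delta(D)\to0$ as $D\downarrow0$ if and only if $\delta(s)\to0$ as $s\to\infty$.*

*(b) As $T\to\infty$, $\frac1T\int_0^T\Delta(e^{-t})\,dt\to0$ if and only if $\frac1T\int_0^T\delta(e^t)\,dt\to0$.*

*(c) If $Q$ has no atoms and $\liminf_{D\downarrow0}\Delta(D)=0$, then $\liminf_{s\to\infty}\delta(s)=0$.*

*Proof:* By (9), $\Delta\le\sup\delta\le C$. By (6), $F(s)-F(s/2)\le C$, and the same holds for $\Phi=F-\delta$. So both functions are $O(\log s)$ as $s\to\infty$, and the suprema in (9) are attained. By concavity, every slope $D$ of $F$ or $\Phi$ at $s$ satisfies $sD\le C$. It follows that $\delta(e^t)$ and $\Delta(e^{-t})$ are Lipschitz in $t$.

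Fix a small $\epsilon>0$. Given $D$, let $s$ attain the first supremum in (9), and put $s'=\max(s,\epsilon/D)$. Then
$$R_1(Q,Q,D)\le F(s')-s'D+\epsilon\le R(D)+\delta(s')+\epsilon.$$
Given $s$, let $D$ be a slope of $\Phi$ at $s$, and put $D'=\max(D,\epsilon/s)$. Then
$$R(D')\le\Phi(s)-sD'+\epsilon\le R_1(Q,Q,D')-\delta(s)+\epsilon.$$
Hence
$$\Delta(D)\le\epsilon+\sup_{s:\ \epsilon\le sD\le C}\delta(s),\qquad\delta(s)\le\epsilon+\sup_{D:\ \epsilon\le sD\le C}\Delta(D).$$
This proves (a). It also proves (b): if a bounded nonnegative Lipschitz function has Cesàro limit zero, so does its supremum over a moving window of fixed length.

For (c), let $s_D$ attain the second supremum in (9), so that $\delta(s_D)\le\Delta(D)$. If $Q$ has no atoms, then $F(s)\to\infty$, hence $\Phi(s)\to\infty$, and $R(D)\to\infty$ as $D\downarrow0$. Since $\Phi(s_D)\ge R(D)$, we get $s_D\to\infty$. ∎

### 3.3 Proofs of the Coding Results

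We repeatedly use the following consequence of the Borel-Cantelli lemma: if $V_n\ge0$ and $EV_n\le1$, then $\limsup\frac1n\log V_n\le0$ w.p.1.

Suppose $\boldsymbol X$ is admissible, and $\alpha_n>0$ satisfies (8) with $\mu=P$ and $s=s_n$. By Fubini's theorem,
$$E\Big[\frac{Z_{s_n}P_n(X_1^n)}{f_n(X_1^n)}\prod_{i=1}^n\alpha_n(X_i)\Big]\le1.$$
Therefore

$$\limsup_n\frac1n\Big[\log Z_{s_n}P_n(X_1^n)+\sum_{i=1}^n\log\alpha_n(X_i)\Big]\le I\qquad\text{w.p.1.}\tag{12}$$

*Proof of Theorem 2:* (a) Here $I=H(\mathbb P\|\mathbb Q)$. By (10) we may take $s_n=s$ and $\alpha_n=1/Z_s\mu^*$ in (12). Since $P_n(B(X_1^n,D))\le e^{nsD}Z_sP_n(X_1^n)$, the ergodic theorem gives
$$\limsup_n\tfrac1n\log P_n(B(X_1^n,D))\le I-\Phi(s)+sD.$$
Optimize over $s$, and apply (3) to the denominator of $r_n(D)$.

(b) Because $A=\operatorname{supp}Q$, the probability measures with bounded $Q$-density are weakly dense among those on $A$. Fix a countable dense family of them. Let $Q_1,Q_2,\ldots$ list the measures $(1-\tau)\mu+\tau Q$, with $\mu$ in this family and $\tau\in(0,1)$ rational. We claim that

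$$\inf_jR_1(Q,Q_j,D)=R(D)\qquad\text{for all }D>0.\tag{13}$$

Take any probability measure $\mu$ on $A$, and members $\mu_m\to\mu$ of the family. Put $\mu_m'=(1-\tau)\mu_m+\tau Q$, and define $\mu'$ from $\mu$ in the same way. The nondecreasing functions $s\mapsto-\int\log Z_s\mu_m'\,dQ$ are bounded by $F(s)-\log\tau=O(\log s)$. By dominated convergence they converge pointwise, hence locally uniformly, to the corresponding continuous function for $\mu'$. So (2) gives
$$R_1(Q,\mu_m',D)\to R_1(Q,\mu',D)\le R_1(Q,\mu,D)-\log(1-\tau),$$
which proves (13).

Choose $p_j>0$, $j\ge1$, so small that $\sum_{j\ge1}p_j\|dQ_j/dQ\|_\infty<1$ and $\sum_{j\ge0}p_j\log(1/p_j)\le\epsilon$, where $p_0=1-\sum_{j\ge1}p_j$. Define the probability measure $Q_0$ by $\sum_{j\ge0}p_jQ_j=Q$.

Let $\{\sigma_i\}$ be the stationary Markov chain that, at each step, stays put with probability $e^{-\epsilon}$ and is otherwise redrawn from $\{p_j\}$. Given $\{\sigma_i\}$, draw the $X_i$ independently, with $X_i\sim Q_{\sigma_i}$. This process has marginal $Q$, and its $\phi$-mixing coefficients are at most $e^{-\epsilon k}$. By convexity, and since $p_jQ_j\le Q$,
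$$\tfrac1nH(P_n\|Q^n)\le\sum_jp_jH(Q_j\|Q)\le\sum_jp_j\log(1/p_j)\le\epsilon.$$
Finally, $P_n\ge p_je^{-\epsilon n}Q_j^n$ for every $j$. So (3) gives
$$\liminf_nr_n(D)\ge R_1(Q,Q,D)-R_1(Q,Q_j,D)-\epsilon\qquad\text{for all }j\geq 1,$$
and (13) finishes the proof. ∎

*Proof of Theorem 1:* Statements 3 and 4 are equivalent by Proposition 4 and Lemma 5(a).

Suppose $\limsup_{D\downarrow0}\Delta(D)=4\epsilon>0$, and take the process of Theorem 2(b). It has $H(\mathbb P\|\mathbb Q)\le\epsilon$, but $\liminf_nr_n(D^{(j)})>2\epsilon$ along a sequence $D^{(j)}\downarrow0$. So statement 1 fails. Choosing $n_j\uparrow\infty$ with $\Pr\{r_{n_j}(D^{(j)})>2\epsilon\}\ge1/2$ shows that statement 2 fails too.

The remaining assertions are proved in Appendix A. ∎

*Historical Remarks:* The suboptimality of databases that have the law of the source was established by Yang and Kieffer [21]. For sources with well-behaved densities, the vanishing of $\Delta(D)$ agrees with the high-resolution approximations of Kontoyiannis and Zamir [14] and the tightness of the Shannon lower bound [12]. Using Kuhn-Tucker conditions for pointwise converses, as in (12), follows [13]. The bound in Theorem 2(a) is essentially the argument of [4, Appendix A].

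## 4 The Geometry of the Gap

In this section $A$ is any closed set containing $\operatorname{supp}Q$. In particular, the results hold both for $A=\operatorname{supp}Q$ and for the usual choice $A=\mathbb R^d$.

### 4.1 Flatness

The *blow-up* $\mu_{x,s}$ is the image of $\mu/Z_s\mu(x)$ under the map $y\mapsto\sqrt s\,(y-x)$. Thus

$$Z_1\mu_{x,s}(u)=\frac{Z_s\mu(x+u/\sqrt s)}{Z_s\mu(x)}.\tag{14}$$

The probability measure $e^{-|u|^2}Q_{x,s}(du)$ is the law of the rescaled matching error $\sqrt s\,(Y-X)$, given $X=x$.

A measure is *flat* if it equals $\pi^{-k/2}\mathcal H^k|_V$, where $V$ is a linear subspace of some dimension $k\in\{0,\ldots,d\}$ and $\mathcal H^k$ is Hausdorff measure. So a blow-up is flat when the matching error is white Gaussian noise on a subspace. Let $b(\nu)$ be the least Prokhorov distance from $e^{-|u|^2}\nu(du)$ to a measure $e^{-|u|^2}\nu'(du)$ with $\nu'$ flat, and put
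$$\beta(s)=\int b(Q_{x,s})\,Q(dx).$$

We call $Q$ *rectifiable* if $Q=\sum_{k=0}^dQ^{(k)}$, where $Q^{(k)}\ll\mathcal H^k$ is carried by countably many Lipschitz images of $\mathbb R^k$. This includes discrete measures, measures with densities, measures with densities on submanifolds, and their mixtures.

**Theorem 6. Self-Matching and Flatness:**

*(a) If $\beta(s)\to0$ as $s\to\infty$, then $\Delta(D)\to0$ as $D\downarrow0$. This is the case for every rectifiable $Q$.*

*(b) As $T\to\infty$,*
$$\frac1T\int_0^T\Delta(e^{-t})\,dt\to0\qquad\text{if and only if}\qquad\frac1T\int_0^T\beta(e^t)\,dt\to0.$$

The proof is in Appendix B.

*Example 1: Non-integer dimension.* Suppose $Q(U(x,r))$ is comparable to $r^\theta$, uniformly for $x\in\operatorname{supp}Q$ and small $r$, where $\theta$ is not an integer. Every limit of blow-ups has the same growth, so none is flat. By Theorem 6(b), $\Delta(D)$ does not tend to zero.

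*Example 2: The averaging is needed.* Let $Q$ be the law of $\sum_{j\ge2}\varepsilon_j/j!$, where the $\varepsilon_j$ are fair bits, and let $A=\operatorname{supp}Q$. At any small scale, the part of $Q$ near a given point consists asymptotically of one atom or of two equal atoms. So $Q$ is level and $\Delta(D)\to0$. But $\beta(s)$ stays away from zero along $s=(j!)^2$, where there are two atoms at distance one.

### 4.2 Self-Similar Measures

A measure is *self-similar* if $Q=\sum_ip_i\,Q\circ S_i^{-1}$ for finitely many contracting similarities $S_i$ and positive weights $p_i$. No separation condition is assumed. For such measures the information dimension
$$\dim Q=\lim_{r\downarrow0}\frac{H(\lfloor X/r\rfloor)}{\log(1/r)},\qquad X\sim Q,$$
exists and equals the Hausdorff dimension [5].

**Theorem 7. Dichotomy for Self-Similar Measures:** *Let $Q$ be self-similar and not carried by an affine hyperplane. If $\dim Q=d$, then $\Delta(D)\to0$. If $\dim Q<d$, then $\liminf_{D\downarrow0}\Delta(D)>0$.*

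The proof is in Appendix C. Combining Theorems 1, 6 and 7 gives:

**Corollary 8:** *The limits in Theorem 1 hold for all admissible sources whenever $Q$ is rectifiable. If $Q$ is self-similar and not carried by an affine hyperplane, they hold for all admissible sources if and only if $\dim Q=d$.*

*Example 3: Bernoulli convolutions.* Let $Q$ be the law of $\sum_{j\geq 0}\pm\theta^j$, with independent fair signs. The limits commute for all admissible sources when $\theta\in(1/2,1)$ is transcendental, because then $\dim Q=1$ by Varjú's theorem [20]. They fail for some sources when $\theta<1/2$, which includes the Cantor measure. They also fail when $1/\theta$ is the golden ratio, where $\dim Q<1$ by Garsia's work [6], even though the support is then an interval.

*Historical Remarks:* Kawabata and Dembo [10] identified the coefficient of $\log(1/D)$ in $R(D)$ for singular sources, and [18] gives bounds for fractal sources. The gap $\Delta$ is a constant-order quantity, which that coefficient does not see.

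Theorem 6 is in the spirit of the density theorems of Marstrand and Preiss [17], with a coding hypothesis in place of a hypothesis on densities. Its proof borrows two ideas. One is the analyticity argument of Kirchheim and Preiss [11]. The other is the invariance of limiting distributions of blow-ups under a change of base point, due to Mörters and Preiss [15] and Hochman [9]. The link between Fisher information and dimension used for Theorem 7 appears in [7].

## Appendix A: Proof of Theorem 1, Completed

Fix an admissible $\boldsymbol X$, and assume either that $Q$ is level or that $\boldsymbol X$ is i.i.d. We prove the following.

**Claim.** *For each $\epsilon>0$ there is a $D_0>0$ such that every deterministic sequence $D_n\in(0,D_0]$ satisfies $\limsup_n|r_n(D_n)-H(\mathbb P\|\mathbb Q)|\le\epsilon$ w.p.1.*

The Claim gives statement 2. Applied to constant rational sequences, it gives statement 1. We first prove a version with Gaussian kernels in place of balls.

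**Lemma 9:** *Let $\mu'\ll\mu$ be probability measures on $A$, with density $f$. Then $Z_s\mu'/(fZ_s\mu)\to1$ in $\mu'$-probability as $s\to\infty$. If $\mu$ is level, so is $\mu'$.*

*Proof:* For $|y-x|\le K/\sqrt s$, (6) gives
$$\frac{|Z_s\mu'(y)-f(x)Z_s\mu(y)|}{Z_s\mu(x)}\le e^{K^2}m_s(x)\,\frac{\int k_{s/2}(x,z)\,|f(z)-f(x)|\,\mu(dz)}{Z_{s/2}\mu(x)}.$$
The last fraction is a mixture of averages of $|f-f(x)|$ over balls centered at $x$. For $x\in\operatorname{supp}\mu$, the mixture concentrates on small radii as $s\to\infty$. So the fraction tends to zero $\mu$-a.e., by the Lebesgue-Besicovitch theorem. Since $m_s$ is bounded in $L^1(\mu)$ and $f>0$ $\mu'$-a.e., both assertions follow. ∎

Let $\mathcal G$ be a finite Borel partition of $\mathbb R^d$ into cells of positive $P$-measure. Write $G(x)$ for the cell containing $x$, and $G(x_1^n)=\prod_i G(x_i)$. Put
$$g_n(x_1^n)=\frac{P_n(G(x_1^n))}{P^n(G(x_1^n))}.$$
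By (1) for the quantized process, $\frac1n\log g_n(X_1^n)$ converges w.p.1 to a constant $I_{\mathcal G}$. By superadditivity, $I_{\mathcal G}\ge\frac1nE\log g_n(X_1^n)$ for each $n$. Refining $\mathcal G$ then shows that $\sup_{\mathcal G}I_{\mathcal G}=I$.

**Lemma 10:** *Let $\varphi_n\ge0$ satisfy $\int e^{\theta\varphi_n}dP\le L$, where $\theta>0$. Then*
$$\limsup_n\frac1n\sum_{i=1}^n\varphi_n(X_i)\le\frac{I+\log L}{\theta}\qquad\text{w.p.1.}$$
*Given $\epsilon,\theta,L$, there is an $\eta>0$ such that this upper limit is at most $\epsilon$ whenever also $P\{\varphi_n>\eta\}\le\eta$ for all $n$.*

*Proof:* The first bound follows from $E\big[f_n(X_1^n)^{-1}\prod_ie^{\theta\varphi_n(X_i)}\big]\le L^n$.

For the second, choose $\mathcal G$ with $I-I_{\mathcal G}\le\epsilon\theta/4$. If $\eta$ is small enough, every cell $G$ satisfies
$$\int_Ge^{\theta\varphi_n/2}dP\le e^{\theta\eta/2}P(G)+\sqrt{L\eta}\le e^{\epsilon\theta/4}P(G).$$
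Summing over product cells gives $E\big[(g_n/f_n)(X_1^n)\prod_ie^{\theta\varphi_n(X_i)/2}\big]\le e^{n\epsilon\theta/4}$, and the bound follows. ∎

Call a family $\{\varphi_s\}$ *negligible* if $\varphi_s^+\to0$ in $P$-probability as $s\to\infty$, and $\sup_s\int e^{\theta\varphi_s}dP<\infty$ for some $\theta>0$. A sum of two negligible families is negligible. By Lemma 10, a negligible family has $\limsup_n\frac1n\sum_i\varphi_{s_n}(X_i)\le\epsilon$ w.p.1, provided that $\inf_ns_n$ is large enough.

**Proposition 11:** *Let $\Lambda_n(s)=\frac1n\sum_{i=1}^n\log Z_sP(X_i)$. For each $\epsilon>0$ there is an $s_0$ such that every deterministic sequence $s_n\ge s_0$ satisfies, w.p.1,*

$$\limsup_n\Big|\frac1n\log Z_{s_n}Q^n(X_1^n)-\Lambda_n(s_n)+H(P\|Q)\Big|\le\epsilon,\tag{15}$$

$$\limsup_n\Big|\frac1n\log Z_{s_n}P_n(X_1^n)-\Lambda_n(s_n)-I\Big|\le\epsilon.\tag{16}$$

*Proof:* Let $f=dP/dQ$. By Lemma 9 and (4), the families
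$$\log\frac{Z_sP}{fZ_sQ}\qquad\text{and}\qquad\log\frac{(f\wedge L)Z_sQ}{Z_sP}$$
are negligible for each fixed $L\geq1$. Apply the ergodic theorem to $\log f$ and $\log(f\wedge L)$. Since $\int\log(f\wedge L)\,dP\uparrow H(P\|Q)$ as $L\to\infty$, this gives (15).

If $\boldsymbol X$ is i.i.d., (16) is trivial. Otherwise $Q$ is level, and so is $P$ by Lemma 9. By (6), the family $\omega_{s,K}$ for $\mu=P$ is then negligible. Inserting (7) in (12), with $K$ large, proves the upper bound in (16).

For the lower bound, fix $\mathcal G$ with $I_{\mathcal G}\ge I-\epsilon/2$. For each cell $G$ let $P_G=P(\cdot\,|G)$, and define
$$\mu_G=(Z_sP_G)^{-1/2}P_G,\qquad v(x)=Z_s\mu_{G(x)}(x).$$
By (4), $0<v<\infty$. By the arithmetic-geometric mean inequality, $\iint k_s\,d\mu_G\,d\mu_G\le1$.

In any dimension, $k_s(x,y)$ is a constant times $\int k_{2s}(x,z)k_{2s}(y,z)\,dz$. So the form $\iint k_s\,d\lambda\,d\mu$ obeys the Cauchy-Schwarz inequality on nonnegative $\sigma$-finite measures. Let $\mathcal E$ be a Borel subset of a product cell $\mathbf G=G_1\times\cdots\times G_n$, and let $V(x_1^n)=\prod_i v(x_i)$. Take $\lambda=1_{\mathcal E}V^{-1}P_n$ and $\mu=\bigotimes_i\mu_{G_i}$. Then
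$$P_n(\mathcal E)^2=\Big(\iint k_s\,d\lambda\,d\mu\Big)^2\le\iint k_s\,d\lambda\,d\lambda\le\int_{\mathcal E}\frac{Z_sP_n}{V^2}\,dP_n,$$
where the last step uses the arithmetic-geometric mean inequality again.

For $\mathcal E=\mathbf G\cap\{Z_sP_n\le n^{-2}P_n(\mathbf G)V^2\}$ this gives $P_n(\mathcal E)\le n^{-2}P_n(\mathbf G)$. Sum over $\mathbf G$, take $s=s_n$, and apply the Borel-Cantelli lemma. Eventually, w.p.1,
$$Z_{s_n}P_n(X_1^n)>n^{-2}g_n(X_1^n)\prod_{i=1}^nP(G(X_i))\,v(X_i)^2.$$
It therefore suffices to show that the family given on each cell $G$ by
$$\log\frac{Z_sP}{P(G)\,v^2}=\log\frac{Z_sP}{P(G)Z_sP_G}+\log\frac{Z_sP_G}{v^2}$$
is negligible. The first term is negligible by Lemma 9 and (4).

For the second term, let $\nu=(P_G)_{x,s}$ and $\gamma(du)=e^{-|u|^2}\nu(du)$, and compute $m_s$ and $\omega_{s,K}$ for $P_G$. By (14),
$$\frac{v(x)}{\sqrt{Z_sP_G(x)}}=\int\big(Z_1\nu(u)\big)^{-1/2}\gamma(du),\qquad\int e^{|u|^2/2}\gamma(du)=m_s(x).$$
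Restricting the first integral to $|u|\le K$ shows that it is at least $e^{-\omega_{s,K}(x)/2}(1-m_s(x)e^{-K^2/2})$. Since $P_G$ is level and $K$ is arbitrary, the positive part of the second term tends to zero in probability.

Moreover, $Z_1\nu(u)\le e^{|u|^2}m_s(x)$ by (6). By Jensen's inequality, the first integral is therefore at least $m_s(x)^{-3/2}$. So the second term is at most $3\log m_s$, which provides the exponential moment. ∎

To pass from kernels to balls, we use a finite-difference version of the change of measure in the Gärtner-Ellis theorem.

**Lemma 12:** *Fix integers $1/a\ge4$, $j_0\ge4$ and $K_0\ge1$, and put $h=a/j_0$, $j_1=K_0/h$. Let $\zeta\ge0$ be a random variable under a probability measure $M$, and let*
$$\Psi_j=jh+\frac1n\log\int e^{-njh\zeta}\,dM.$$
*Suppose that $e^{-nah}\le1/4$, that $\Psi_{j_1}-\Psi_{j_1-1}\ge ah$, and that $\Psi_{j+1}-2\Psi_j+\Psi_{j-1}\le ah$ for $j_0\le j\le j_1$. Then*
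$$0\le\min_{j_0\le j\le j_1}\Psi_j-\frac1n\log M\{\zeta\le1\}\le4aK_0+\frac{\log2}n.$$

*Proof:* The first inequality is Chernoff's bound. For the second, let $j\ge j_0$ be the first index with $\Psi_j-\Psi_{j-1}\ge ah$. Let $\tilde M$ be the probability measure proportional to $e^{-njh\zeta}M$. Then
$$\tilde M\{\zeta>1\}\le e^{n(\Psi_{j-1}-\Psi_j)}\le1/4.$$
If $j=j_0$, then $jh=a$, and so $M\{\zeta\le1\}\ge\frac12e^{n(\Psi_j-a)}$.

If $j>j_0$, then $\Psi_{j+1}-\Psi_j\le3ah$. Hence
$$\tilde M\{\zeta<1-4a\}\le e^{n(\Psi_{j+1}-\Psi_j-4ah)}\le1/4.$$
Therefore $M\{1-4a\le\zeta\le1\}\ge\frac12e^{n(\Psi_j-4ajh)}$, and $jh\le K_0$. ∎

*Proof of the Claim:* Compute $m_s$ for $P$. Convexity of $\log Z_sP$ in $s$ gives, for $0<\tau\le1/4$,

$$\log\frac{Z_{(1-\tau)s}P}{Z_sP}\le2\tau\log m_s.\tag{17}$$

Define
$$\chi_{s,\tau}=\frac1\tau\log\frac{Z_{(1-\tau)s}P\cdot Z_{(1+\tau)s}P}{(Z_sP)^2}\ \ge0.$$
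By (17), $\chi_{s,\tau}\le2\log m_s$. Also, with $\gamma(du)=e^{-|u|^2}P_{x,s}(du)$, the inequality $\log t\le t-1$ gives
$$\chi_{s,\tau}(x)\le\frac2\tau\int\big(\cosh(\tau|u|^2)-1\big)\,\gamma(du)\le C\tau\,m_s(x).$$

Now choose the parameters, in the following order.

- By Lemma 10, choose an integer $K_0\geq1$ such that $\limsup_n\frac1n\sum_i\log m_{s_n}(X_i)\le K_0/4$ w.p.1, for every sequence $s_n$.
- Choose $a$, with $1/a\geq 4$ an integer, such that $5aK_0\le\epsilon$.
- By Lemma 10 and the two bounds on $\chi$, choose $j_0\geq 4$ such that $\limsup_n\frac1n\sum_i\chi_{s_n,1/j}(X_i)\le a^2/2$ w.p.1, for every $j\ge j_0$ and every sequence $s_n$.
- With $h,j_1$ as in Lemma 12, take $s_0$ from Proposition 11 with error $ah/10$, and put $D_0=a/(2s_0)$.

Let $D_n\le D_0$, and let $s_{n,j}=jh/D_n$. Then $s_{n,j}\ge s_0$ for $j\ge j_0-1$. For $j_0\le j\le j_1$, the second difference of $\Lambda_n(s_{n,j})$ at $j$ equals
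$$\frac1j\cdot\frac1n\sum_i\chi_{s_{n,j},1/j}(X_i),$$
so its upper limit is at most $a^2/(2j_0)=ah/2$. By (17), the upper limit of $\Lambda_n(s_{n,j_1-1})-\Lambda_n(s_{n,j_1})$ is at most $K_0/(2j_1)=h/2$.

Take $\zeta(y_1^n)=\sum_i|X_i-y_i|^2/(nD_n)$, so that $\{\zeta\le1\}=B(X_1^n,D_n)$. By (15) and (16), the hypotheses of Lemma 12 hold eventually w.p.1, both for $M=P_n$ and for $M=Q^n$. The two sequences $\Psi_j$ differ by $I+H(P\|Q)=H(\mathbb P\|\mathbb Q)$, up to an asymptotic error of $ah/5$. Therefore
$$\limsup_n|r_n(D_n)-H(\mathbb P\|\mathbb Q)|\le4aK_0+ah/5\le\epsilon\qquad\text{w.p.1.}$$
∎

## Appendix B: Proof of Theorem 6

Let $\mathcal M$ be the set of measures $\nu$ on $\mathbb R^d$ such that $Z_1\nu(0)=1$ and $(1+|u|)^{-d-2}\nu(du)$ is finite. Give it the topology of weak convergence of these finite measures. This is a Polish space. On it, $\nu_{u,t}$, $Z_1\nu(u)$ and $\nabla Z_1\nu(u)$ are jointly continuous in their arguments.

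The sets $\{\nu:\int\psi\,d\nu\le L\}$ are compact. By (4), $E\int\psi\,dQ_{X,s}\le C$ for $X\sim Q$. So the laws of $Q_{X,s}$, $s>0$, together with all their mixtures, form a tight family.

The function $b$ is bounded and continuous on $\mathcal M$, and it vanishes exactly at the flat measures. The following functions are also bounded and continuous:
$$\Omega_K(\nu)=1\wedge\max_{|u|\le K}\log Z_1\nu(u),\qquad\Xi(\nu)=\int\big((\log Z_1\nu(u))^2\wedge1\big)\,e^{-|u|^2}\nu(du).$$
By (14) and Proposition 4(b),

$$1\wedge\omega_{s,K}(x)\le\Omega_K(Q_{x,s}),\qquad E\,\Xi(Q_{X,s})\le C\delta(s)^{1/3}.\tag{18}$$

Let $\Pi_T$ be the law of $Q_{X,e^t}$, where $t$ is uniform on $[0,T]$ and independent of $X$.

**Flatness implies a vanishing gap.** A flat measure has $Z_1\nu(u)=e^{-\operatorname{dist}(u,V)^2}$, so $\Omega_K(\nu)=0$. If $\beta(s)\to0$, then every limit law of $Q_{X,s}$ is carried by flat measures. By (18) and uniform integrability, $E\,\omega_{s,K}(X)\to0$ for each $K$. Proposition 4(a) and Lemma 5(a) give $\Delta(D)\to0$. The same argument applied to $\Pi_T$, with Lemma 5(b), proves the "if" part of (b).

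Suppose $Q$ is rectifiable. At $Q^{(k)}$-a.e. $x$, the measures $r^{-k}Q^{(k)}(x+r\,\cdot)$ converge vaguely, as $r\downarrow0$, to a positive finite multiple of $\mathcal H^k|_V$ for some $k$-dimensional subspace $V$ [1, Theorem 2.83]. The components $Q^{(k)}$ are mutually singular, so by the differentiation theorem the same is true with $Q$ in place of $Q^{(k)}$. In particular $\sup_{r>0}r^{-k}Q(U(x,r))<\infty$, which controls the Gaussian tails. Hence $b(Q_{x,s})\to0$ for $Q$-a.e. $x$, and $\beta(s)\to0$. This proves (a).

**A vanishing gap implies flatness.** We need one rigidity statement.

**Lemma 13:** *Let $\nu\in\mathcal M$ satisfy $\Xi(\nu)=0$, and let $V$ be the affine hull of its support. Then either $\nu$ is flat, or there is an open set $O$ with $\nu(O)>0$ such that $O\cap\operatorname{supp}\nu$ lies in a smooth hypersurface of $V$.*

*Proof:* The restriction $g$ of $Z_1\nu-1$ to $V$ is real-analytic, and it vanishes on $\operatorname{supp}\nu$.

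Suppose $g\equiv0$. Taking Fourier transforms of tempered distributions on $V$ gives $\nu=\pi^{-k/2}\mathcal H^k|_V$, with $k=\dim V$. Then $Z_1\nu(0)=1$ forces $0\in V$, so $\nu$ is flat.

Otherwise, let $p\ge1$ be the least order of vanishing of $g$ at a point of $\operatorname{supp}\nu$, attained at $u_0$. Some derivative of $g$ of order $p-1$ has nonzero gradient at $u_0$, and that derivative vanishes on all of $\operatorname{supp}\nu$. The implicit function theorem completes the proof. ∎

Assume that the averages of $\Delta$ tend to zero, and let $\Pi$ be any limit point of $\Pi_T$ as $T\to\infty$. We must show that $\Pi$-a.e. $\nu$ is flat. By Lemma 5(b), (18) and Jensen's inequality, $\Xi(\nu)=0$ for $\Pi$-a.e. $\nu$.

The continuous map $\nu\mapsto\nu_{0,2}$ corresponds to shifting $t$ by $\log2$, so it preserves $\Pi$. Call $\nu$ *recurrent* if $\nu_{0,2^j}\to\nu$ along some sequence $j\to\infty$. By Poincaré's recurrence theorem, $\Pi$-a.e. $\nu$ is recurrent.

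Next, for every bounded continuous $\varphi$ on $\mathcal M$,

$$\iint\big[\varphi(\nu)-\varphi(\nu_{u,1})\big]\,\frac{e^{-|u|^2}}{1+Z_1\nu(u)}\,\nu(du)\,\Pi(d\nu)=0.\tag{19}$$

Indeed, with the law of $Q_{X,s}$ in place of $\Pi$, the left side equals
$$\iint\big[\varphi(Q_{x,s})-\varphi(Q_{y,s})\big]\,\frac{k_s(x,y)}{Z_sQ(x)+Z_sQ(y)}\,Q(dx)Q(dy),$$
which vanishes by symmetry. The inner integral in (19) is bounded and continuous in $\nu$, so the identity passes to mixtures and limits.

Identity (19) says that two finite measures on $\mathcal M$ coincide, so it extends to indicator functions. Apply it to the $\Pi$-null set of non-recurrent measures. We find that, for $\Pi$-a.e. $\nu$, the measure $\nu_{u,1}$ is recurrent for $\nu$-a.e. $u$.

Take such a $\nu$ with $\Xi(\nu)=0$, and suppose it is not flat. With $O$ as in Lemma 13, choose $u\in O\cap\operatorname{supp}\nu$ such that $\nu_{u,1}$ is recurrent. Then $\nu_{u,1}$ is a subsequential limit of $\nu_{u,2^j}$. Every such limit is carried by the tangent space of the hypersurface at $u$, which has dimension $\dim V-1$. But $\nu_{u,1}$ is a multiple of a translate of $\nu$, so the affine hull of its support has dimension $\dim V$. This contradiction proves (b). ∎

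## Appendix C: Proof of Theorem 7

Let $c_i$ be the contraction ratio of $S_i$, and let $c=\min_ic_i$. Let $\lambda$ be $\pi^{-d/2}$ times Lebesgue measure on $\mathbb R^d$.

**Step 1: Hyperplanes are null.** Let $k$ be the least dimension of an affine subspace of positive $Q$-measure, and suppose $k<d$. Distinct $k$-dimensional subspaces meet in null sets. So the largest mass of such a subspace is attained, and only by a finite family of them.

Since $Q(V)=\sum_ip_iQ(S_i^{-1}V)$, each $S_i$ permutes this family. Thus each member $V$ is preserved by a power of any composition of the $S_i$, and so contains the fixed point of that composition. These fixed points are dense in $\operatorname{supp}Q$. Hence $\operatorname{supp}Q\subset V$, contrary to assumption.

In particular $Q$ has no atoms. Write $V^\epsilon$ for the open $\epsilon$-neighborhood of $V$. By compactness, the supremum of $Q(V^\epsilon)$ over hyperplanes $V$ tends to zero as $\epsilon\downarrow0$.

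**Step 2: If $s_j\to\infty$ and $\delta(s_j)\to0$, then $Q_{X,s_j}\to\lambda$ in probability.** For small $r$, iterating the self-similarity writes $Q$ as a mixture of similar copies of itself, whose supports have diameters in $[cr,r]$. A copy that meets $U(y,r)$ lies in $U(y,2r)$. So by Step 1 there is a function $\kappa(\epsilon)$, tending to zero as $\epsilon\downarrow0$, such that for all $y$, all hyperplanes $V$ and all small $r$,

$$Q\big(\operatorname{int}U(y,r)\cap V^{\epsilon r}\big)\le\kappa(\epsilon)\,Q(U(y,2r)).\tag{20}$$

Let $\Pi$ be a limit law of $Q_{X,s_j}$. Inequality (20) passes to limits of blow-ups, so $\Pi$-a.e. $\nu$ satisfies it for all $y$, $V$ and $r>0$. By (18), $\Pi$-a.e. $\nu$ also has $\Xi(\nu)=0$.

Such a $\nu$ gives no mass to hyperplanes, so the affine hull of its support is $\mathbb R^d$. Suppose the second alternative of Lemma 13 held. Applying (20) to tangent hyperplanes would give $\nu(U(u,r/2))=o(\nu(U(u,2r)))$ as $r\downarrow0$, at every $u\in O\cap\operatorname{supp}\nu$. By iteration, $\nu(U(u,r))=O(r^{d+1})$ at all these points. This is impossible, because $\liminf_{r\downarrow0}r^{-d}\nu(U(u,r))>0$ for $\nu$-a.e. $u$. Hence $\nu$ is flat, and so $\nu=\lambda$.

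**Step 3: Fisher information.** Let $N$ be a centered Gaussian vector with covariance $\frac12\mathrm{Id}$, independent of $X\sim Q$. Let $J(s)$ be the Fisher information of $\sqrt sX+N$. By (14),
$$J(s)=E\,\big|\nabla\log Z_1Q_{X,s}(N)\big|^2.$$
The score inside this expectation equals $-2E[N\,|\,\sqrt sX+N]$, so it is bounded in $L^4$, uniformly in $s$. Consequently, if the law of $Q_{X,s_j}$ converges to $\Pi$, then
$$J(s_j)\to\int E\,|\nabla\log Z_1\nu(N)|^2\,\Pi(d\nu).$$
The integrand vanishes only when $Z_1\nu$ is constant, that is, when $\nu=\lambda$. By tightness,

$$J(s_j)\to0\qquad\text{if and only if}\qquad Q_{X,s_j}\to\lambda\ \text{ in probability.}\tag{21}$$

The mutual information between $X$ and $\sqrt sX+N$ differs from $H(\lfloor\sqrt sX\rfloor)$ by at most $C$. Indeed, $\lfloor\sqrt sX\rfloor$ has bounded entropy given $\sqrt sX+N$, and given $\lfloor\sqrt sX\rfloor$ the channel input is confined to a unit cube. So the differential entropy of $X+N/\sqrt s$ is $-\frac12(d-\dim Q)\log s+o(\log s)$. By de Bruijn's identity, its derivative in $s$ is $-J(s)/(4s)$. Hence

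$$\frac1T\int_0^TJ(e^t)\,dt\to2(d-\dim Q).\tag{22}$$

Fisher information is convex and invariant under isometries, so
$$J(s)\le\sum_ip_iJ(c_i^2s).$$
Also, $sJ(s)$ is the Fisher information of $X+N/\sqrt s$, which is nondecreasing in $s$. Fix $s_0>0$. The monotonicity gives $J\le c^{-2}J(s_0)$ on $[c^2s_0,s_0]$. The convexity inequality extends this bound, by induction, to all $s\ge s_0$. So $\limsup J\le c^{-2}\liminf J$ as $s\to\infty$. Together with (22), this shows that

$$\dim Q=d\iff\liminf_{s\to\infty}J(s)=0\iff\lim_{s\to\infty}J(s)=0.\tag{23}$$

**Conclusion.** If $\dim Q=d$, then (21) and (23) give $\beta(s)\to0$, and Theorem 6(a) gives $\Delta(D)\to0$.

Conversely, suppose $\liminf_{D\downarrow0}\Delta(D)=0$. By Lemma 5(c) there are $s_j\to\infty$ with $\delta(s_j)\to0$. By Step 2 and (21), $J(s_j)\to0$. By (23), $\dim Q=d$. ∎
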